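\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ed}{e^{\mathrm{diag}}}
\newcommand{\ec}{e^{\mathrm{cross}}}
\newcommand{\eo}{e^{\mathrm{opt}}}
\newcommand{\Ny}{\mathcal{N}}
\newcommand{\Tail}{\mathcal{T}}

\title{The Price of Diagonal Pivoting in Cross Approximation\\
of Positive-Semidefinite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross approximation of a positive-semidefinite matrix is normally carried out
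with diagonal pivots. Loe, Huang, and Needell recently gave a $4\times4$
example in which an off-diagonal pivot beats every diagonal pivot by a factor
of about $1.14$ in the Frobenius norm. We study how far this effect can go. A
bordering construction shows that, at the cost of $2k$ extra rows and columns,
$k$ off-diagonal pivots can recover the whole worst-case gap between diagonal
pivoting and optimal rank-$k$ approximation. With $k$ pivots of each kind and
matrices of order $n\geq3k+1$, the supremum of the gain is exactly $k+1$ in the
trace norm and $(k+1)^2$ in the max norm. In every Schatten norm, we determine
the worst-case gain of $k$ unrestricted pivots over $m$ diagonal pivots up to
absolute constants when $k+\sqrt k\leq m\leq n/8$. For fixed $1\leq p<\infty$
and $n/k\to\infty$, the number of diagonal pivots needed to match $k$
unrestricted pivots on every matrix in the Schatten $p$-norm is
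$(1+o(1))k^{1/(p+1)}n^{p/(p+1)}$. Sufficiency comes from a pivoting rule that
uses the full residual to control its largest eigenvalue and its spectral tail
at once. The same rule shows that Wang and Zhang's Frobenius lower bound for
Nystr\"om approximation is asymptotically exact when $k\ll m\ll n$.
\end{abstract}

\section{Introduction}

Kernel, covariance, and Galerkin stiffness matrices are positive semidefinite,
and in many applications they are close to matrices of low rank. Throughout,
$A\in\R^{n\times n}$ is symmetric positive semidefinite, with eigenvalues
$\sigma_1\geq\cdots\geq\sigma_n$. We measure errors in the max norm
$\|\cdot\|_{\max}$ or in a Schatten norm $\|\cdot\|_p$. The cases
$p=1,2,\infty$ are the trace, Frobenius, and operator norms.

The smallest error available at rank $k$ is
\[
\eo_k(A)=\min_{\rank L\leq k}\|A-L\|.
\]
In a Schatten norm this is the $\ell^p$ norm of
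$(\sigma_{k+1},\ldots,\sigma_n)$. Methods built from a few rows and columns
give up some of this accuracy in return for a simpler representation. This
paper concerns the part of the loss that comes from using the same indices for
the rows and the columns.

\subsection{Cross approximation}

Given index sets $I,J$ with $A(I,J)$ square and nonsingular, the cross
approximation with pivot block $A(I,J)$ leaves the residual
\[
E_{I,J}(A)=A-A(:,J)A(I,J)^{-1}A(I,:).
\]
Diagonal pivoting, also called pivoted Cholesky or Nystr\"om approximation,
takes $J=I$. Here we allow a singular block and write
$E_I(A)=A-A(:,I)A(I,I)^\dagger A(I,:)$. This produces no new residuals, since
redundant pivots can be dropped. The best errors of the two kinds are
\[
\ec_k(A)=\min_{|I|=|J|\leq k}\|E_{I,J}(A)\|,
\qquad
\ed_m(A)=\min_{|I|\leq m}\|E_I(A)\|.
\]

\subsection{Diagonal and off-diagonal pivots}

Volume gives no reason to leave the diagonal, because a positive-semidefinite
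matrix always has a principal submatrix of maximum volume \cite{CKM}. The
residual behaves differently. In their geometric study of adaptive cross
approximation, Loe, Huang, and Needell \cite[Section 2.5]{LHN} exhibit a
$4\times4$ matrix on which each diagonal pivot has Frobenius error about $68.4$
and one off-diagonal pivot has error about $60.1$. They also give a condition
under which a given diagonal pivot is at least as good as a given competitor.

Their example raises two questions. How large can the gain be, and how many
diagonal pivots does it take to make up for it? For $1\leq k\leq m<n$, define
\[
\Gamma(k,m,n)=\sup_A\frac{\ed_m(A)}{\ec_k(A)},
\qquad
\Ny(k,m,n)=\sup_A\frac{\ed_m(A)}{\eo_k(A)},
\]
where $A$ ranges over positive-semidefinite matrices of order $n$ and rank
greater than $k$. A subscript indicates the norm. The first question asks for
$\Gamma(k,k,n)$. The second asks for the \emph{break-even number} $m^*(k,n)$,
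the least $m$ such that $\ed_m(A)\leq\ec_k(A)$ for every such $A$.

\subsection{Related work}

\paragraph{Unrestricted pivots.}
Zamarashkin and Osinsky \cite{ZO} proved that $\ec_k\leq(k+1)\eo_k$ in the
Frobenius norm. Cortinovis and Kressner \cite{CK} made this constructive and
observed that the bound can fail when $I=J$ is imposed. Goreinov and
Tyrtyshnikov \cite{GT} proved that a nonsingular $k\times k$ block of maximum
volume satisfies
\begin{equation}\label{eq:GT}
\|E_{I,J}(A)\|_{\max}\leq(k+1)^2\min_{\rank L\leq k}\|A-L\|_{\max}.
\end{equation}

\paragraph{Upper bounds for diagonal pivots.}
Guruswami and Sinop \cite{GS}, extending \cite{DRVW}, proved that for each
$m\geq k$ some set $I$ of at most $m$ pivots satisfies
\begin{equation}\label{eq:GS}
\tr E_I(A)\leq\frac{m+1}{m+1-k}\sum_{q>k}\sigma_q.
\end{equation}
This implies $\Ny_2(k,k,n)\leq(k+1)\sqrt{n-k}$; see Massei \cite{Massei}.
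Operator-norm bounds follow from barrier and interlacing methods
\cite{BDM,CXX}. In the Frobenius norm, Gittens and Mahoney \cite{GM} obtain
bounds with an additive trace-norm term. The ridge-leverage guarantee of Musco
and Musco \cite{MM} implies that $O(\sqrt{kn/\epsilon})$ pivots, up to a
logarithmic factor, give relative error $1+\epsilon$.

\paragraph{Lower bounds for diagonal pivots.}
The closest earlier result is due to Wang and Zhang \cite{WZ}, whose
block-diagonal examples give
\begin{equation}\label{eq:WZ}
\Ny_2(k,m,n)^2\geq1+\frac{k(n/m)^2-m}{n-k}
\end{equation}
when $k$ divides $n$, with analogous bounds for $p=1$ and $p=\infty$. Together
with \cite{ZO}, this already shows that $\Gamma_2(k,k,n)$ is at least of order
$k^{-3/2}\sqrt n$, so the mere unboundedness of the gain is not new. We know of
no earlier upper bound matching the constant or the negative term in
\eqref{eq:WZ}.

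\paragraph{Well-conditioned submatrices.}
Let $t(k,n)=\max_V\min_{|I|=k}\|V(I,:)^{-1}\|_\infty$, where $V$ ranges over
real $n\times k$ matrices with orthonormal columns. Goreinov, Tyrtyshnikov, and
Zamarashkin \cite{GTZ} proved $t(k,n)^2\leq k(n-k)+1$ and conjectured
$t(k,n)^2\leq n$. The case $k=2$ was settled recently \cite{SP}, and the
general case is open; see \cite{Sun}. Osinsky \cite{Osinsky} relates such
quantities to worst-case column approximation.

\subsection{Contributions and organization}

For $s\geq1$, put
\begin{equation}\label{eq:Psi}
\Psi_p(s)=1+\frac{nm}{s^2}\left(\frac{\min\{k,s\}}{n}\right)^{1/p}.
\end{equation}
We prove the following.
\begin{enumerate}
\item In every Schatten norm and in the max norm,
$\Ny(k,m,n-2k)\leq\Gamma(k,m,n)\leq\Ny(k,m,n)$ when $m<n-2k$. For $n\geq3k+1$
this gives $\Gamma_1(k,k,n)=k+1$ and $\Gamma_{\max}(k,k,n)=(k+1)^2$. The bound
$\Gamma_\infty(k,k,n)\leq n$ for all $n\geq4k$ is equivalent to the conjecture
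of \cite{GTZ}.

\item For $1\leq p\leq\infty$ and $k+\sqrt k\leq m\leq n/8$, both $\Gamma_p$
and $\Ny_p$ are within absolute constant factors of $\Psi_p(m-k+1)$. For
$m=k\leq n/8$, the Frobenius gain is at least of order $k^{1/4}\sqrt n$.

\item For fixed $1\leq p<\infty$, as $m/k\to\infty$ and $m/n\to0$, both
$\Gamma_p^p$ and $\Ny_p^p$ equal
\begin{equation}\label{eq:law}
1+(1+o(1))\,\frac kn\Big(\frac nm\Big)^p-(1+o(1))\,\frac mn .
\end{equation}
Hence $m_p^*(k,n)\sim k^{1/(p+1)}n^{p/(p+1)}$ as $n/k\to\infty$. In the
Frobenius norm, a single off-diagonal pivot can be worth $(1+o(1))n^{2/3}$
diagonal pivots, and never more.

\item The lower bounds persist, with one more unrestricted pivot and one more
row and column, for Gaussian kernel matrices and constant-coefficient Gaussian
Galerkin matrices on $\R^n$.
\end{enumerate}

Section \ref{sec:lower} constructs the examples. Section \ref{sec:upper}
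develops the pivoting rule that gives the matching upper bounds. Section
\ref{sec:rbf} treats radial-basis matrices.

\section{Matrices that favor off-diagonal pivots}\label{sec:lower}

\subsection{Notation and preliminaries}

Table \ref{tab:notation} collects the recurring symbols. The letters $c$ and
$C$, with or without subscripts, denote positive absolute constants.

\begin{table}[ht]
\caption{Recurring symbols.}\label{tab:notation}
\centering\small
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$E_{I,J}$, $E_I$ & Residuals of unrestricted and diagonal pivoting\\
$\ec_k$, $\ed_m$, $\eo_k$ & Best cross, diagonal, and rank-$k$ errors\\
$\Gamma$, $\Ny$ & Suprema of $\ed_m/\ec_k$ and $\ed_m/\eo_k$\\
$\|\cdot\|_p$ & Schatten $p$-norm; $\|\cdot\|_\infty$ is the operator norm\\
$V_I$ & The row submatrix $V(I,:)$\\
$\Id$, $\one$, $e_i$ & Identity matrix, all-ones vector, coordinate vector\\
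\bottomrule
\end{tabular}
\end{table}

We use the variational description of the Schur complement,
\[
y^\top E_I(A)y=\min_{\operatorname{supp}z\subseteq I}(y-z)^\top A(y-z).
\]
It shows that $E_I(A)$ increases with $A$ in the semidefinite order and that
\begin{equation}\label{eq:mono}
0\preceq E_{I\cup I'}(A)=E_{I'}(E_I(A))\preceq E_I(A)\preceq A.
\end{equation}
Taking $z=W^\top y$ gives
\begin{equation}\label{eq:oblique}
E_I(A)\preceq(\Id-W)A(\Id-W)^\top
\quad\text{if the columns of $W$ outside $I$ vanish.}
\end{equation}
If $A$ is positive definite, block inversion gives
\begin{equation}\label{eq:inverse}
E_I(A)(I^c,I^c)=\big(A^{-1}(I^c,I^c)\big)^{-1},
\end{equation}
and all other entries of $E_I(A)$ are zero.

All our norms are monotone on the positive-semidefinite cone. Replacing $A$ by
$A+\delta\Id$ therefore cannot decrease $\ed_m$, while $\eo_k$ is continuous.
So the supremum defining $\Ny$ may be restricted to positive-definite matrices.

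\paragraph{Example.}
Let $A=\one\one^\top+\epsilon\Id$. A diagonal pivot leaves
$\epsilon(\Id+\one\one^\top/(1+\epsilon))$ on the other $n-1$ indices. An
off-diagonal pivot $(i,j)$ leaves
$\epsilon(\Id-\one e_i^\top-e_j\one^\top)-\epsilon^2e_je_i^\top$. As
$\epsilon\to0$, the ratio of the squared Frobenius errors tends to
$(n^2+n-2)/(3n-2)$. The diagonal pivot contains the perturbation $\epsilon$ and
spreads it over the whole residual. The off-diagonal pivot avoids it.

\subsection{A bordering construction}

Off-diagonal pivots can in fact reproduce any prescribed rank-$k$
approximation. The rows added for this purpose can be made useless to diagonal
pivoting.

\begin{theorem}\label{thm:transfer}
Let $k\leq m<n-2k$. In every Schatten norm and in the max norm,
\[
\Ny(k,m,n-2k)\leq\Gamma(k,m,n)\leq\Ny(k,m,n).
\]
The lower bound holds even if $\Gamma$ is restricted to positive-definite
matrices.
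\end{theorem}

\begin{proof}
The upper bound follows from $\ec_k\geq\eo_k$. For the lower bound, let $B$ be
positive definite of order $N=n-2k$. Write a best rank-$k$ approximation of $B$
as $XY^\top$, with $X,Y\in\R^{N\times k}$, and set
\[
A_\epsilon=
\begin{pmatrix}
B&\epsilon^2Y&\epsilon^2X\\
\epsilon^2Y^\top&\epsilon^3\Id&\epsilon^4\Id\\
\epsilon^2X^\top&\epsilon^4\Id&\epsilon^3\Id
\end{pmatrix}.
\]
Let $I$ and $J$ index the second and third blocks, and let
$\epsilon\downarrow0$ with $B,X,Y$ fixed.

The trailing $2k\times2k$ block is $\epsilon^3(\Id+O(\epsilon))$. Its Schur
complement is therefore $B_\epsilon=B+O(\epsilon)$, and $A_\epsilon$ is
positive definite for small $\epsilon$. For any pivot set $S$, \eqref{eq:mono}
gives
\[
E_S(A_\epsilon)\succeq E_{S\cup I\cup J}(A_\epsilon)
=E_{S\cap[N]}(B_\epsilon)\oplus0.
\]
Schur complements are continuous at positive-definite matrices, so
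$\liminf\ed_m(A_\epsilon)\geq\ed_m(B)$.

On the other hand, $A_\epsilon(I,J)=\epsilon^4\Id$, and the corresponding cross
approximation is
\[
\begin{pmatrix}X\\ \epsilon^2\Id\\ \epsilon\Id\end{pmatrix}
\begin{pmatrix}Y^\top&\epsilon\Id&\epsilon^2\Id\end{pmatrix}
=(XY^\top\oplus0)+O(\epsilon).
\]
Thus $E_{I,J}(A_\epsilon)\to(B-XY^\top)\oplus0$ and
$\limsup\ec_k(A_\epsilon)\leq\eo_k(B)$. Now take the supremum over $B$.
\end{proof}

In the terminology of \cite{LHN}, the normalized pivot block here is
$\bar S=\epsilon\Id$. An asymptotically optimal cross can therefore have
weighted cosines tending to zero.

\subsection{Spiked matrices}

It remains to find matrices $B$ on which all diagonal pivots do poorly. We use
a large rank-$k$ term added to the identity, as in \cite{WZ,Osinsky}.

\begin{lemma}\label{lem:spike}
Let $V\in\R^{N\times k}$ have orthonormal columns, and let $k\leq m\leq N-k$.
Write $\mu_1(I),\ldots,\mu_k(I)$ for the eigenvalues of $V_I^\top V_I$, and set
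$0^{-1}=\infty$. For $1\leq p<\infty$,
\[
\Ny_p(k,m,N)^p\geq\frac1{N-k}
\Big(N-m-k+\min_{|I|=m}\sum_{j=1}^k\mu_j(I)^{-p}\Big).
\]
Moreover, $\Ny_\infty(k,m,N)\geq\min_{|I|=m}\max_j\mu_j(I)^{-1}$.
\end{lemma}

\begin{proof}
For $0<\theta<1$, let $B=(\Id-\theta VV^\top)^{-1}$. Then
$\eo_k(B)=(N-k)^{1/p}$. By \eqref{eq:mono}, it suffices to consider $|I|=m$. By
\eqref{eq:inverse}, the nonzero block of $E_I(B)$ is
$(\Id-\theta V_{I^c}V_{I^c}^\top)^{-1}$. Since
$V_{I^c}^\top V_{I^c}=\Id-V_I^\top V_I$, its eigenvalues are
$(1-\theta+\theta\mu_j(I))^{-1}$ for $j\leq k$, together with $N-m-k$ ones. Let
$\theta\uparrow1$.
\end{proof}

The first consequence is the Wang--Zhang bound, written for all Schatten norms.

\begin{corollary}\label{cor:equal}
For $k\leq m\leq N-k$ and $1\leq p<\infty$,
\[
\Ny_p(k,m,N)^p\geq\frac{N-m-k+k(N/m)^p}{N-k},
\qquad
\Ny_\infty(k,m,N)\geq\frac Nm.
\]
\end{corollary}

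\begin{proof}
By the Schur--Horn theorem, we can choose $V$ with all squared row norms equal
to $k/N$. The numbers $\mu_j(I)$ then have mean $m/N$ for every $I$. Apply
Lemma \ref{lem:spike} and the convexity of $\mu\mapsto\mu^{-p}$.
\end{proof}

\subsection{Equal numbers of pivots}

We can now answer the first question exactly in two norms.

\begin{theorem}\label{thm:exact}
For $n\geq3k+1$,
\[
\Gamma_1(k,k,n)=k+1,\qquad\Gamma_{\max}(k,k,n)=(k+1)^2.
\]
For $n\geq4k$,
\[
t(k,n-2k)^2\leq\Gamma_\infty(k,k,n)\leq t(k,n)^2.
\]
For each $k$, the inequality $\Gamma_\infty(k,k,n)\leq n$ holds for all
$n\geq4k$ if and only if $t(k,n)^2\leq n$ holds for all $n\geq k$.
\end{theorem}

\begin{proof}
The trace-norm upper bound follows from \eqref{eq:GS}. The max-norm upper bound
follows from \eqref{eq:GT}, since the block of maximum volume can be taken
principal \cite{CKM}.

For the lower bounds, let $u=\one/\sqrt{k+1}\in\R^{k+1}$ and
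$B=M(\Id-uu^\top)+uu^\top$. The rank-$k$ matrix $M(\Id-uu^\top)$ approximates
$B$ with error $1$ in the trace norm and $1/(k+1)$ in the max norm. By
\eqref{eq:inverse}, any $k$ diagonal pivots leave a single nonzero entry, which
tends to $k+1$ as $M\to\infty$. Pad $B$ with zeros to order $n-2k$ and apply
Theorem \ref{thm:transfer}.

The operator-norm lower bound follows from Lemma \ref{lem:spike} and Theorem
\ref{thm:transfer}. For the upper bound, let $V$ contain $k$ leading
eigenvectors of $A$, and choose $I$ with $\|V_I^{-1}\|_\infty\leq t(k,n)$. The
matrix $W=VV_I^{-1}\Id(I,:)$ is idempotent, differs from $0$ and $\Id$, and
fixes $V$. Hence $\|\Id-W\|_\infty=\|W\|_\infty=\|V_I^{-1}\|_\infty$, and
\eqref{eq:oblique} gives $\|E_I(A)\|_\infty\leq t(k,n)^2\sigma_{k+1}$.

This proves one direction of the equivalence. For the other, stacking $q$
copies of a frame scaled by $q^{-1/2}$ shows that
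$t(k,qN)^2\geq q\,t(k,N)^2$. If $\Gamma_\infty(k,k,qN+2k)\leq qN+2k$ for all
large $q$, then $t(k,N)^2\leq N+2k/q$. Let $q\to\infty$.
\end{proof}

\subsection{A frame with no good pivot block}

Corollary \ref{cor:equal} uses only the mean of the $\mu_j(I)$. When $m$ is
close to $k$, a random frame forces many of them to be far below this mean, for
every $I$ at once. We use two published estimates for matrices with independent
standard Gaussian entries.
\begin{itemize}
\item Szarek \cite{Szarek}: for $1\leq j\leq k/2$, with probability at least
$1-C_0e^{-c_0j^2}$, a $k\times k$ Gaussian matrix has at least $j$ singular
values that are at most $C_0j/\sqrt k$.
\item Davidson and Szarek \cite[Theorem II.13]{DS}: for $a>0$, with probability
at least $1-e^{-a^2/2}$, the least singular value of a $2k\times k$ Gaussian
matrix is at least $\sqrt{2k}-\sqrt k-a$.
\end{itemize}

\begin{theorem}\label{thm:lower}
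For $1\leq p\leq\infty$ and $1\leq k\leq m\leq n/8$,
\[
\Gamma_p(k,m,n)\geq c\,\Psi_p\big(\max\{m-k+1,\sqrt k\}\big).
\]
In particular, $\Gamma_p(k,k,n)\geq c\,k^{1/(2p)}n^{1-1/p}$ for $n\geq8k$.
\end{theorem}

\begin{proof}
Put $s=\max\{m-k+1,\sqrt k\}$ and $N=n-2k\geq3n/4$. By Theorem
\ref{thm:transfer}, it suffices to bound $\Ny_p(k,m,N)$. Since $N-m-k\geq n/2$,
Corollary \ref{cor:equal} gives
\begin{equation}\label{eq:easy}
\Ny_p(k,m,N)\geq\max\Big\{\frac12,\ \frac Nm\Big(\frac kn\Big)^{1/p}\Big\}.
\end{equation}
This accounts for the term $1$ in \eqref{eq:Psi}.

Fix $C_1\geq2$ with $c_0C_1^2\geq1+\log4$, and let $j=\lceil C_1s\rceil$. Fix
$c_1\leq1$ so small that $s<c_1k$ implies
\[
j\leq k/2\qquad\text{and}\qquad C_0e^{-k}+e^{-k/50}<1.
\]
This is possible because $\sqrt k\leq s<c_1k$ forces $k>c_1^{-2}$. If
$s\geq c_1k$, then $m\leq(1+1/c_1)s$, so $nm/s^2\leq Cn/m$ and \eqref{eq:easy}
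finishes the proof.

Suppose that $s<c_1k$, so that $m\leq2k$. Let $G$ be a $2k\times k$ Gaussian
matrix. It has at most $4^k$ submatrices of order $k$, and
$4^kC_0e^{-c_0j^2}\leq C_0e^{-k}$. With positive probability, Szarek's estimate
holds for all of them and the least singular value of $G$ is at least
$\sqrt k/5$. Fix such a $G$, and put $V_0=G(G^\top G)^{-1/2}$. Every
$k\times k$ submatrix of $V_0$ has at least $j$ singular values that are at
most $5C_0j/k$.

Let $q=\lfloor N/(2k)\rfloor\geq N/(4k)$. Form $V\in\R^{N\times k}$ by stacking
$q$ copies of $V_0/\sqrt q$ and padding with zero rows. Consider any $I$ of
size $m$. If $\rank V_I<k$, then some $\mu_l(I)^{-1}$ is infinite. Otherwise
$V_I$ contains $k$ independent rows, which must be distinct rows of
$V_0/\sqrt q$. The remaining rows change $V_I^\top V_I$ by a matrix of rank at
most $m-k<s$. By interlacing, at least $j-s\geq s$ of the $\mu_l(I)$ are at
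most
\[
\frac{25C_0^2j^2}{qk^2}\leq\frac{Cs^2}{nk}.
\]
Lemma \ref{lem:spike} now gives $\Ny_p(k,m,N)\geq c\,(nk/s^2)(s/n)^{1/p}$.
Since $m\leq2k$ and $s\leq k$, this is the second term of \eqref{eq:Psi} up to
a constant.
\end{proof}

At $m=k$, the bound \eqref{eq:WZ} on $\Ny_2$ has order $\sqrt{n/k}$. Theorem
\ref{thm:lower} improves it by a factor of order $k^{3/4}$.

\section{Barrier pivoting}\label{sec:upper}

We now construct good diagonal pivots. In this section $A$ is positive
definite, and each residual $E$ is viewed as a positive-definite matrix on the
indices not yet chosen. By \eqref{eq:inverse}, pivoting on $i$ deletes row and
column $i$ from $E^{-1}$.

\subsection{Two effects of a rank-one update}

Call $b\geq0$ a \emph{barrier} for $E$ if $E^{-1}\succ b\Id$, and put
\[
F=F(E,b)=(E^{-1}-b\Id)^{-1}\succeq E,
\qquad
\alpha_i=\frac{(F^2)_{ii}}{F_{ii}\tr F^2}.
\]
A barrier certifies that $b\|E\|_\infty<1$. Note also that
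\begin{equation}\label{eq:alpha}
\sum_iF_{ii}\alpha_i=1.
\end{equation}
The first lemma adapts the barrier method of \cite{BSS,SS}. It says how far $b$
can be raised after a given pivot.

\begin{lemma}\label{lem:barrier}
Let $b$ be a barrier for $E$, and let $E'$ be the residual after pivoting on
$i$. Then $b$ is a barrier for $E'$, and
$\tr F(E',b)=\tr F-\alpha_i\tr F^2$. If
\[
0\leq h\leq\frac{\alpha_i}{1+\alpha_i\|F\|_\infty},
\]
then $b+h$ is a barrier for $E'$, and $\tr F(E',b+h)\leq\tr F$.
\end{lemma}

\begin{proof}
Deleting a row and column commutes with subtracting $b\Id$. Thus $b$ remains a
barrier, and $F'=F(E',b)$ is the nonzero block of $F-Fe_ie_i^\top F/F_{ii}$.
This proves the trace identity. It also gives $\|F'\|_\infty\leq\|F\|_\infty$
and $\tr F'^2\leq\tr F^2$.

The assumption on $h$ says that $h\|F\|_\infty<1$ and
$h/(1-h\|F\|_\infty)\leq\alpha_i$. Hence $F'^{-1}\succ h\Id$, and
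\[
\tr F(E',b+h)=\tr\big(F'(\Id-hF')^{-1}\big)
\leq\tr F'+\frac{h\tr F^2}{1-h\|F\|_\infty}\leq\tr F.\qedhere
\]
\end{proof}

The second lemma concerns the rest of the spectrum. Fix $1\leq p<\infty$. Let
$T$ be the matrix obtained from $E$ by setting its $k$ largest eigenvalues to
zero, and define $\Tail(E)=\tr T^p$. By \eqref{eq:mono}, no pivot increases
$\Tail$.

\begin{lemma}\label{lem:tail}
If $E'$ is the residual after pivoting on $i$, then
\[
\Tail(E')\leq\Tail(E)-\frac{(T^{p+1})_{ii}}{E_{ii}}.
\]
\end{lemma}

\begin{proof}
If $T_{ii}=0$, then $Te_i=0$ and the subtracted term vanishes. Otherwise, apply
\eqref{eq:oblique} to $E$ with $W=Te_ie_i^\top/T_{ii}$. It shows that $E'$,
padded with zeros, is bounded above by the sum of
\[
T'=T-Te_ie_i^\top T/T_{ii}
\]
and a matrix of rank at most $k$. Weyl's inequalities give
$\Tail(E')\leq\tr T'^p$.

Put $v=T^{1/2}e_i/\sqrt{T_{ii}}$ and $P=\Id-vv^\top$. Then
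$T'=T^{1/2}PT^{1/2}$ has the same eigenvalues as $PTP$. Choose an orthonormal
basis $(w_l)$ of $v^\perp$ consisting of eigenvectors of $PTP$. By Jensen's
inequality,
\[
\tr T'^p=\sum_l(w_l^\top Tw_l)^p\leq\sum_lw_l^\top T^pw_l
=\tr T^p-\frac{(T^{p+1})_{ii}}{T_{ii}}.
\]
Finally, $T_{ii}\leq E_{ii}$.
\end{proof}

\subsection{The order of the gain}

To get the right order of magnitude, it is enough to reduce the trace first and
then raise the barrier.

\begin{theorem}\label{thm:order}
For $1\leq p\leq\infty$ and $1\leq k\leq m<n$,
\[
\Gamma_p(k,m,n)\leq\Ny_p(k,m,n)\leq16\,\Psi_p(m-k+1).
\]
If $k+\sqrt k\leq m\leq n/8$, both quantities are also at least
$c\,\Psi_p(m-k+1)$.
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{thm:lower}. For the upper bound, put $s=m-k+1$
and $\tau=\sum_{q>k}\sigma_q\leq n^{1-1/p}\eo_k(A)$. By \eqref{eq:GS}, some
$k+\lceil s/2\rceil-1$ pivots leave a residual with trace at most
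$\Lambda=4m\tau/s$.

Start from this residual with $b=0$. As long as $\tr F\leq\Lambda$, equation
\eqref{eq:alpha} provides an index with $\alpha_i\geq1/\Lambda$, and Lemma
\ref{lem:barrier} applies with $h=1/(2\Lambda)$. After $\lfloor s/2\rfloor$
such steps we have used at most $m$ pivots, and
\[
E^{-1}=F^{-1}+b\Id\succeq\frac{2+\lfloor s/2\rfloor}{2\Lambda}\,\Id
\succeq\frac{s}{4\Lambda}\,\Id.
\]
Thus $\|E\|_\infty\leq4\Lambda/s$. The eigenvalues of $E$ are bounded by those
of $A$, and $\tr E\leq\Lambda$. These two facts give, respectively,
\[
\|E\|_p\leq\eo_k(A)+\frac{4\Lambda}{s}k^{1/p},
\qquad
\|E\|_p\leq\|E\|_1^{1/p}\|E\|_\infty^{1-1/p}\leq\frac{4\Lambda}{s}s^{1/p}.
\]
Take the smaller bound and substitute the value of $\Lambda$.
\end{proof}

\subsection{Sharp constants}

Near the break-even point the error ratio is close to one, so Theorem
\ref{thm:order} cannot locate it. Normalize $\Tail(A)=n$. Corollary
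\ref{cor:equal} suggests two goals: bring the largest eigenvalue down to about
$n/m$, and reduce $\Tail$ by about $m$. Each goal can require nearly all $m$
pivots, so the same pivots must serve both.

Sampling in proportion to $\operatorname{diag}F$ gives both scores the required
mean. Algorithm \ref{alg:main} truncates the scores so that their sums
concentrate, and makes up for the truncation by occasionally choosing a
maximizer. Its analysis needs only a positive probability of success. It reads
the whole residual and is meant as an existence proof.

\begin{algorithm}[ht]
\caption{Diagonal pivoting with two objectives}\label{alg:main}
\begin{algorithmic}[1]
\Require $A\succ0$ scaled so that $\Tail(A)=n$, integers $k,m$, parameter $\eta$
\State $\Lambda\gets(1+\eta)n$, $b\gets0$, $r\gets\lfloor(1-2\eta)m\rfloor$
\State By \eqref{eq:GS}, choose $k+\lfloor k/\eta\rfloor$ pivots whose residual
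satisfies $\tr E\leq\Lambda$\label{line:start}
\For{$r$ rounds}
  \While{$\|F\|_\infty>\eta^2\Lambda$}
    \State Pivot on an index with $\alpha_i\geq1/\Lambda$, keeping $b$
    fixed\label{line:clean}
  \EndWhile
  \State For all $i$, set $\beta_i\gets(T^{p+1})_{ii}/F_{ii}$ if
  $\Tail(E)>n-m$, and $\beta_i\gets1$ otherwise
  \State For all $i$, set $x_i\gets\min\{\Lambda\alpha_i,1/\eta\}$ and
  $y_i\gets\min\{\beta_i,1/\eta\}$
  \State Choose a maximizer of $x_i$ with probability $\eta$, a maximizer of
  $y_i$ with probability $\eta$, and otherwise draw $i$ from
  $\pi_i=F_{ii}/\tr F$
  \State Pivot on $i$ and set
  $b\gets b+x_i/((1+\eta)\Lambda)$\label{line:step}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sharp}
Let $1\leq p<\infty$, $0<\eta\leq1/20$, and $\eta^{-5}k\leq m\leq\eta n$. Put
$N=n-2k$ and $m'=(1-11\eta)m$. Then
\[
1+\frac{k(N/m)^p-m}{N-k}
\leq\Gamma_p(k,m,n)^p\leq\Ny_p(k,m,n)^p
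\leq1+\frac{k(n/m')^p-m'}{n}.
\]
\end{theorem}

\begin{proof}
The first two inequalities follow from Corollary \ref{cor:equal} and Theorem
\ref{thm:transfer}. For the last, run Algorithm \ref{alg:main}. H\"older's
inequality gives $\sum_{q>k}\sigma_q\leq n$, so line \ref{line:start} is
justified.

\emph{The barrier and the pivot count.} At line \ref{line:step} we have
$\alpha_i\geq x_i/\Lambda$ and $x_i\|F\|_\infty/\Lambda\leq\eta$. Therefore
\[
\frac{\alpha_i}{1+\alpha_i\|F\|_\infty}\geq\frac{x_i}{(1+\eta)\Lambda}.
\]
By Lemma \ref{lem:barrier}, $b$ remains a barrier and $\tr F$ never increases.
In particular $\tr F\leq\Lambda$, and the index required in line
\ref{line:clean} exists by \eqref{eq:alpha}.

Each execution of line \ref{line:clean} lowers $\tr F$ by
$\alpha_i\tr F^2\geq\eta^4\Lambda$. That line is thus executed at most
$\eta^{-4}\leq\eta m$ times in the entire run. Line \ref{line:start} uses at
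most $2k/\eta\leq\eta m$ pivots. The total is at most $2\eta m+r\leq m$.

\emph{The progress in one round.} By \eqref{eq:alpha},
$\sum_i\pi_i\Lambda\alpha_i\geq1$. If $\Tail(E)>n-m\geq(1-\eta)n$, the
power-mean inequality gives
\[
\sum_i\pi_i\beta_i=\frac{\tr T^{p+1}}{\tr F}
\geq\frac n\Lambda\Big(\frac{\Tail(E)}n\Big)^{1+1/p}
\geq\frac{(1-\eta)^2}{1+\eta}\geq1-3\eta.
\]
Otherwise this sum equals one.

It follows that, conditionally on the past, the selected values of $x_i$ and
$y_i$ each have mean at least $1-5\eta$. Indeed, if some value of a score is
truncated, then choosing its maximizer contributes $\eta\cdot\eta^{-1}=1$ to
the mean. If no value is truncated, the draw from $\pi$ contributes at least
$(1-2\eta)(1-3\eta)$.

\emph{The accumulated progress.} Let $S_x$ and $S_y$ be the sums of the
selected scores over the $r$ rounds. Subtracting the conditional means from
either sum gives a martingale with variance at most $r\eta^{-2}$. By
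Chebyshev's inequality, each sum is less than $(1-6\eta)r$ with probability at
most $1/(\eta^4r)\leq2\eta$. Since $4\eta<1$ and $r\geq(1-3\eta)m$, some run
satisfies
\[
S_x\geq(1-9\eta)m,\qquad S_y\geq(1-9\eta)m.
\]

In that run the final barrier is $b=S_x/((1+\eta)^2n)\geq m'/n$. Hence
$\|E\|_\infty\leq n/m'$. If $\Tail(E)\leq n-m$ at any time, this remains true at
the end. If not, Lemma \ref{lem:tail} and $E_{ii}\leq F_{ii}$ show that every
round lowers $\Tail$ by at least its selected $y_i$, so
$\Tail(E)\leq n-S_y$. In both cases $\Tail(E)\leq n-m'$. We conclude that
\[
\|E\|_p^p\leq k\|E\|_\infty^p+\Tail(E)\leq k(n/m')^p+n-m'.
\]
Divide by $\eo_k(A)^p=n$.
\end{proof}

Taking $\eta=\max\{(k/m)^{1/5},m/n\}$ proves \eqref{eq:law}. The break-even
number is found by balancing its last two terms.

\begin{corollary}\label{cor:even}
Fix $1\leq p<\infty$. As $n/k\to\infty$,
\[
m_p^*(k,n)=(1+o(1))\,k^{1/(p+1)}n^{p/(p+1)}.
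\]
In the operator norm, $m_\infty^*(k,n)>n-3k$ whenever $n\geq4k$.
\end{corollary}

\begin{proof}
Put $m_0=k^{1/(p+1)}n^{p/(p+1)}$. Then $m_0/k\to\infty$ and $m_0/n\to0$. For
fixed $a>0$ and $m=\lceil am_0\rceil$, equation \eqref{eq:law} becomes
\[
\Gamma_p(k,m,n)^p=1+\frac mn\big(a^{-(p+1)}-1+o(1)\big).
\]
This is eventually greater than one if $a<1$ and less than one if $a>1$. The
first claim follows because $\Gamma_p$ is nonincreasing in $m$. For the second,
Theorem \ref{thm:transfer} and Corollary \ref{cor:equal} give
$\Gamma_\infty(k,n-3k,n)\geq(n-2k)/(n-3k)>1$.
\end{proof}

The same argument applies to the usual relative-error problem. For fixed
$\epsilon>0$ and $n/k\to\infty$, the least number of Nystr\"om columns that
suffices for $\|E_I(A)\|_2^2\leq(1+\epsilon)\sum_{q>k}\sigma_q^2$ on every $A$
is $(1+o(1))\sqrt{kn/\epsilon}$.

\section{Radial-basis Galerkin matrices}\label{sec:rbf}

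The matrices in Theorem \ref{thm:transfer} have diagonal entries of very
different sizes. This feature can be removed at the cost of one pivot, and the
examples can then be realized by radial kernels.

\begin{prop}\label{prop:rbf}
Let $\psi(|x-y|^2)$ be a positive-semidefinite kernel on $\R^n$, where
$|\cdot|$ is the Euclidean norm. Assume that $\psi$ is right differentiable at
zero and $\psi(0)>0>\psi'(0)$. Let $A$ be positive definite of order $n$, let
$k\leq m<n$, and let $0<\gamma<\ed_m(A)/\ec_k(A)$ in a Schatten norm or the max
norm. Then there are $n+1$ points in $\R^n$ whose kernel matrix $K$ satisfies
\[
\ed_m(K)>\gamma\,\ec_{k+1}(K).
\]
\end{prop}

\begin{proof}
Write $A_{ij}=a_i^\top a_j$ with $a_i\in\R^n$. Take $x_0=0$ and
$x_i=\sqrt\delta\,a_i$. After pivoting on $(0,0)$, the remaining block $K_0$
has entries
\[
\psi(\delta|a_i-a_j|^2)
-\frac{\psi(\delta|a_i|^2)\,\psi(\delta|a_j|^2)}{\psi(0)}
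=2\delta|\psi'(0)|A_{ij}+o(\delta).
\]
Thus $K_0/(2\delta|\psi'(0)|)\to A$ as $\delta\downarrow0$. By continuity of
each fixed Schur complement, $\ed_m(K_0)>\gamma\,\ec_k(K_0)$ for small
$\delta$.

Adding the index $0$ to a set of diagonal pivots cannot increase the error, so
$\ed_m(K)\geq\ed_m(K_0)$. Adding it to both index sets of a cross of $K_0$
reproduces the residual of that cross, so $\ec_{k+1}(K)\leq\ec_k(K_0)$.
\end{proof}

The Gaussian kernel satisfies these hypotheses. So does the stiffness matrix of
$-\Delta+\kappa$ on all of $\R^n$, with constant $\kappa\geq0$, in the basis
$\varphi_i(x)=\exp(-\epsilon|x-x_i|^2)$ used in \cite{LHN}. Gaussian
integration gives
\[
\int_{\R^n}(\nabla\varphi_i\cdot\nabla\varphi_j+\kappa\varphi_i\varphi_j)
=\psi(|x_i-x_j|^2),
\qquad
\psi(\rho)=\Big(\frac{\pi}{2\epsilon}\Big)^{n/2}
(\kappa+\epsilon n-\epsilon^2\rho)\,e^{-\epsilon\rho/2}.
\]
There are therefore Galerkin matrices on which two unrestricted pivots have a
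smaller Frobenius error than any $(1-o(1))n^{2/3}$ diagonal pivots. This limits
every diagonal rule, including greedy, random, and weighted-mass pivoting. The
spatial dimension grows with the matrix, so the proposition says nothing about
the planar experiments of \cite{LHN}.

\section{Conclusion}

In the worst case, essentially all of the loss of Nystr\"om approximation
relative to the best rank-$k$ approximation can be caused by the constraint
$I=J$. We found this loss exactly in the trace and max norms at $m=k$, up to
constants in all Schatten norms for $k+\sqrt k\leq m\leq n/8$, and with sharp
constants for fixed finite $p$ when $k\ll m\ll n$.

Two questions are left open. For $p>1$ and $m-k\ll\sqrt k$, our bounds agree in
their dependence on $n$ but not on $k$. For example, $\Gamma_2(k,k,n)$ lies
between $c\,k^{1/4}\sqrt n$ and $(k+1)\sqrt n$ when $n\geq8k$. Lemma
\ref{lem:spike} and Theorem \ref{thm:transfer} give
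$\Gamma_p(k,k,n)\geq t(k,n-2k)^2n^{-1/p}$, so lowering the order of the upper
bound would also lower the order of the general bound on $t(k,n)$ in
\cite{GTZ}. It would also be useful to know how much off-diagonal pivots can
gain on radial kernels in a fixed spatial dimension.

\end{document}
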